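# A Short Proof of the PAC Bound for Aggregating Binary Judgments

Claude

*Autonomous unpublished manuscript*

## Abstract

When several agents label examples according to noisy copies of one correct concept, we would like to know how many agents and labels suffice to recover that concept. Zhang and Conitzer (2019) answered this question for linear concepts with binary weights, using a sharp form of the central limit theorem. We give an elementary proof of their theorem. It bounds the expected absolute value of one sum from above and from below, and needs no normal approximation and no case analysis. It also gives explicit constants and weakens the third-moment assumption to finite variance. Along the way, we obtain a shorter proof of their general Occam's Razor theorem.

## Introduction

A system that makes decisions on behalf of a group has to find out what the group wants. Its designer can show people example cases and record their verdicts, but two kinds of error then arise. Each person may weigh the relevant considerations wrongly, and finitely many verdicts reveal only part of that person's view. Recruiting more people addresses the first error, and collecting more verdicts addresses the second. How many of each are enough?

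Zhang and Conitzer (2019) introduced *PAC judgment aggregation* to study this question. We take their main theorem to be their Theorem 3. In it, agents put weights $\pm1$ on $n$ i.i.d. symmetric attributes, and each weight is replaced by a random sign with probability $\eta$. The theorem says that a coordinatewise vote recovers the correct weights with probability $1-\delta$, using
$$O\left(\frac{\ln(n/\delta)}{(1-\eta)^2}\right)\text{ agents}\qquad\text{and}\qquad O\left(\frac{n\ln(n/\delta)}{(1-\eta)^2}\right)\text{ labels}.$$

The difficult step is to show that the sign of one attribute has correlation $\Omega(n^{-1/2})$ with the sign of the sum of all $n$. The original proof approximates the sum by a Gaussian. The error of this approximation has the same order as the quantity being estimated, so the proof needs the asymptotically optimal error constant of Esseen (1945), together with its equality case. It also conditions on which attributes vanish, and treats two-point distributions separately.

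We replace all of this by the following observation. The sum has expected absolute value of order $\sqrt n$. Unusually large attribute values account for at most half of that, and what the other values contribute is at most a constant times $n$ times the correlation. So the correlation is $\Omega(n^{-1/2})$.

Below, we recall the model and prove a concentration bound that handles both kinds of error at once. This already gives the Occam's Razor theorem (their Theorem 1). We then prove the main theorem, and end with some remarks on its hypotheses. Apart from the inequalities of Markov, Jensen, Cauchy–Schwarz and Hölder, the only estimate we import is Hoeffding's lemma.

### Related Work

The model, the algorithm, and the sample complexity rates in this paper are all due to Zhang and Conitzer (2019). We know of no other proof of their main theorem.

The work closest to ours in technique concerns *influences of linear threshold functions*. Writing $|S|=S\operatorname{sgn}(S)$ and applying Khintchine's inequality is a familiar way to bound such correlations, going back to Gotsman and Linial (1994). Chakraborty et al. (2018) apply Khintchine's inequality to threshold functions with random weights, which correspond to the magnitudes of our attributes. That bound loses a factor equal to the largest weight, so for Gaussian weights they turn to a Berry–Esseen theorem with optimal constant. In contrast, we truncate, and control the large values by their second moment. Truncation is a standard device, and our contribution is to observe that it makes normal approximation unnecessary here. The fourth-moment proof of Khintchine's inequality that we include is classical (Littlewood 1930), as is the exponential-moment method in our concentration bound (Hoeffding 1963).

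A second related topic is *sign changes of random walks* (Erdős and Hunt 1953). For non-degenerate symmetric steps, Siegmund-Schultze and von Weizsäcker (2007) give short proofs that the probability of a sign change at time $n$ is $O(n^{-1/2})$ and $\Omega(n^{-1})$. They assume no moments, whereas we assume finite variance and need the stronger lower bound $\Omega(n^{-1/2})$.

## The PAC Judgment Aggregation Model

We begin with a small instance.

**Example 1.** A proposal has three attributes, each an independent uniform sign, and an agent approves it when her weighted sum of the attributes is positive. The correct weights are $(1,1,1)$, but our three agents use $(-1,1,1)$, $(1,-1,1)$ and $(1,1,-1)$. An agent's verdict agrees with an attribute with probability $3/4$ if she gives it weight $1$, and with probability $1/4$ otherwise. In the pooled data, each attribute therefore agrees with an expected $7/12$ of the verdicts. With enough data, a vote on each attribute finds the correct weights, although no agent holds them.

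The general problem is as follows.

**Definition 1** (Zhang and Conitzer 2019)**.** Fix a distribution $\mathcal D$ over data points, a finite class $\mathcal C$ of concepts that assign labels to data points, and a noisy mapping $\nu$ from concepts to distributions over concepts. For an unknown ground truth $c^*\in\mathcal C$:

1. The concepts $c^1,\dots,c^m$ of $m$ agents are drawn i.i.d. from $\nu(c^*)$.
2. Independently of these, points $x^{j,k}$, for $j\in[m]$ and $k\in[\ell]$, are drawn i.i.d. from $\mathcal D$.
3. The learner sees the points and their labels $y^{j,k}=c^j(x^{j,k})$, and must output $c^*$ with probability at least $1-\delta$.

Throughout, $m$ and $\ell$ are positive integers and $\delta\in(0,1)$. A random variable $W$ is *$b$-sub-Gaussian* if $\mathbb E[e^{\lambda(W-\mathbb E W)}]\le e^{b^2\lambda^2/2}$ for all real $\lambda$. *Hoeffding's lemma* (Hoeffding 1963) says that every random variable with values in $[-b,b]$ is $b$-sub-Gaussian.

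## General Bounds for PAC Aggregation

### Concentration over Agents and Data Points

Both algorithms we analyze succeed when certain sums over the data are positive. The next lemma says when such a sum is likely to be positive.

**Lemma 1.** *Let $f(x,y)$ take values in $[-1,1]$, and let $F(c)=\mathbb E_{x\sim\mathcal D}[f(x,c(x))]$. Suppose that for $c_\nu\sim\nu(c^*)$, the variable $F(c_\nu)$ is $b$-sub-Gaussian with mean at least $a>0$. If $L>0$, $m\ge 4b^2L/a^2$ and $\ell m\ge 4L/a^2$, then*
$$\Pr\Big[\sum_{j,k}f(x^{j,k},y^{j,k})\le0\Big]\le e^{-L}.$$

*Proof.* Let $Z$ be the average of the $\ell m$ terms. Put $v=\frac1{\ell m}+\frac{b^2}{m}\le\frac{a^2}{2L}$ and $\lambda=a/v$. Given the agents' concepts, the terms are independent, and those of agent $j$ have mean $F(c^j)$. We apply Markov's inequality, then Hoeffding's lemma conditionally on the concepts, and then the hypothesis on the independent variables $F(c^j)$:
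$$\Pr[Z\le0]\le\mathbb E[e^{-\lambda Z}]\le e^{\lambda^2/(2\ell m)}\,\mathbb E\Big[e^{-\frac\lambda m\sum_jF(c^j)}\Big]\le e^{\lambda^2v/2-\lambda a}=e^{-a^2/(2v)}\le e^{-L}.\qquad\square$$

### Occam's Razor

Write $d(c,c')=\Pr_{x\sim\mathcal D}[c(x)\ne c'(x)]$. As a first application, we recover Theorem 1 of Zhang and Conitzer. It is not needed for the main theorem.

**Theorem 1** (Occam's Razor)**.** *Let $\alpha>0$, and suppose that for $c_\nu\sim\nu(c^*)$:*

1. *$\mathbb E[d(c^*,c_\nu)]\le\mathbb E[d(c,c_\nu)]-\alpha$ for every $c\ne c^*$ in $\mathcal C$;*
2. *$d(c,c_\nu)$ is $\beta$-sub-Gaussian for every $c\in\mathcal C$.*

*If $m\ge16\beta^2\ln(|\mathcal C|/\delta)/\alpha^2$ and $\ell m\ge4\ln(|\mathcal C|/\delta)/\alpha^2$, then with probability at least $1-\delta$, the ground truth disagrees with strictly fewer labels than any other concept.*

*Proof.* Fix $c\ne c^*$ and take $f(x,y)=\mathbb I[c(x)\ne y]-\mathbb I[c^*(x)\ne y]$. Then $F(c_\nu)=d(c,c_\nu)-d(c^*,c_\nu)$ has mean at least $\alpha$. It is $2\beta$-sub-Gaussian: if $U$ and $V$ are the two distances minus their means, Cauchy–Schwarz gives
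$$\mathbb E[e^{\lambda(U-V)}]\le\big(\mathbb E[e^{2\lambda U}]\,\mathbb E[e^{-2\lambda V}]\big)^{1/2}\le e^{2\beta^2\lambda^2}.$$
By Lemma 1, $c$ fits the labels at least as well as $c^*$ with probability at most $\delta/|\mathcal C|$. A union bound over $c$ finishes the proof. $\square$

## Tighter Bounds for Binary Judgments

In the linear model, concepts and data points are vectors in $\mathbb R^n$, and $c$ labels $x$ with $\operatorname{sgn}(c\cdot x)$. We set $\operatorname{sgn}(0)=0$. This covers both conventions of the original paper, in which ties either have probability zero or receive the label $0$.

**ALGORITHM 1** (Zhang and Conitzer 2019)**.** Given the labeled data, output the vector $h$ with
$$h_i=\operatorname{sgn}\Big(\sum_{j,k}\operatorname{sgn}(x_i^{j,k})\,y^{j,k}\Big),\qquad i\in[n].$$

We now state the main theorem. It contains their Theorem 3, since a finite absolute third moment implies finite variance.

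**Theorem 2** (Binary Judgments, Finite Variance)**.** *Let $\mathcal C=\{-1,1\}^n$ and $\mathcal D=\mathcal D_0^n$, where $X\sim\mathcal D_0$ is symmetric, has finite variance, and is not almost surely $0$. Let $\eta\in[0,1)$, and suppose that*
$$\nu(c)_i=\begin{cases}c_i,&\text{w.p. }1-\eta\\-1,&\text{w.p. }\eta/2\\1,&\text{w.p. }\eta/2.\end{cases}$$
*There is a constant $K$, depending only on $\mathcal D_0$, such that whenever*
$$m\ge\frac{4\ln(n/\delta)}{(1-\eta)^2}\qquad\text{and}\qquad\ell m\ge\frac{4Kn\ln(n/\delta)}{(1-\eta)^2},$$
*Algorithm 1 outputs $h=c^*$ with probability at least $1-\delta$, in $O(\ell mn)$ time.*

We specify the constant and comment on the bounds, and then give the proof.

**The constant $K$.** Let $\mu=\mathbb E|X|>0$. Since $\mathbb E[X^2]$ is finite, we can fix $t>0$ so large that
$$\mathbb E\big[X^2\,\mathbb I[|X|>t]\big]\le\mu^2/12.\tag{1}$$
We take $K=12t^2/\mu^2$.

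**Dependence on $\mathcal D_0$.** For uniform signs, $t=\mu=1$ gives $K=12$. Under the original assumption $\tau=\mathbb E|X|^3<\infty$, the left side of (1) is at most $\tau/t$, so $t=12\tau/\mu^2$ works. Some dependence on $\mathcal D_0$ is unavoidable, because an attribute that is rarely nonzero may vanish on the entire sample.

**Tradeoff between $m$ and $\ell$.** The required number of agents does not depend on $\mathcal D_0$. With that many agents, $\ell=\lceil Kn\rceil$ labels each suffice. With more agents, $\ell$ can be reduced, all the way down to $1$.

### Proof of Theorem 2

We first bound the correlation between one attribute and the label.

**Lemma 2** (Correlation Lemma)**.** *Let $X_1,\dots,X_n$ be i.i.d. from $\mathcal D_0$, and let $S=\sum_iX_i$. Then $\rho=\mathbb E[\operatorname{sgn}(X_i)\operatorname{sgn}(S)]$, which is the same for every $i$, satisfies $\rho\ge1/\sqrt{Kn}$.*

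*Proof.* We show that
$$\mu\sqrt{n/3}\;\le\;\mathbb E|S|\;\le\;nt\rho+\tfrac12\,\mu\sqrt{n/3}.\tag{2}$$
Rearranging then gives $\rho\ge\mu/(t\sqrt{12n})=1/\sqrt{Kn}$.

For the left inequality, let $\varepsilon_1,\dots,\varepsilon_n$ be uniform signs, independent of each other and of the $X_i$, and let $T=\sum_i\varepsilon_i$. By symmetry, $S$ has the same distribution as $\sum_i\varepsilon_i|X_i|$. Jensen's inequality, applied with the signs fixed, gives $\mathbb E|S|\ge\mu\,\mathbb E|T|$. Since $\mathbb E[T^4]=3n^2-2n\le 3n^2$, Hölder's inequality gives
$$n=\mathbb E[T^2]\le(\mathbb E|T|)^{2/3}(3n^2)^{1/3},$$
so $\mathbb E|T|\ge\sqrt{n/3}$.

For the right inequality, let $g(x)=\mathbb E[\operatorname{sgn}(x+X_2+\dots+X_n)]$, so that $\mathbb E[\operatorname{sgn}(S)\mid X_i]=g(X_i)$. The function $g$ is nondecreasing, and $g(0)=0$ by symmetry. Hence $\operatorname{sgn}(x)g(x)=|g(x)|$, and so $\rho=\mathbb E|g(X_i)|$.

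Let $Y_i=X_i\,\mathbb I[|X_i|>t]$. Writing $|S|=S\operatorname{sgn}(S)$, we have
$$\mathbb E|S|=\sum_i\mathbb E\big[(X_i-Y_i)\,g(X_i)\big]+\mathbb E\Big[\operatorname{sgn}(S)\sum_iY_i\Big].$$
The first sum is at most $nt\rho$, because $|X_i-Y_i|\le t$. The $Y_i$ are independent with mean $0$, so by Cauchy–Schwarz and (1), the last term is at most $\sqrt{n\,\mathbb E[Y_1^2]}\le\frac12\mu\sqrt{n/3}$. This proves (2). $\square$

*Proof of Theorem 2.* Fix $i\in[n]$ and take $f(x,y)=c_i^*\operatorname{sgn}(x_i)\,y$. Then $h_i=c_i^*$ exactly when $\sum_{j,k}f(x^{j,k},y^{j,k})>0$. For each $c\in\mathcal C$ and $x\sim\mathcal D$, the products $c_1x_1,\dots,c_nx_n$ are i.i.d. from $\mathcal D_0$. Therefore
$$F(c)=c_i^*c_i\,\mathbb E[\operatorname{sgn}(c_ix_i)\operatorname{sgn}(c\cdot x)]=c_i^*c_i\,\rho.$$
So $F(c_\nu)$ has mean $(1-\eta)\rho$, and it is $\rho$-sub-Gaussian by Hoeffding's lemma.

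Apply Lemma 1 with $a=(1-\eta)\rho$, $b=\rho$ and $L=\ln(n/\delta)$. Its conditions on $m$ and $\ell m$ hold because $\rho\ge1/\sqrt{Kn}$. We get $\Pr[h_i\ne c_i^*]\le\delta/n$, and a union bound over $i$ gives the claimed success probability. The algorithm computes $n$ sums of $\ell m$ terms each, which takes $O(\ell mn)$ time. $\square$

## Discussion

Inequality (2) does the work of the original Sensitivity Lemma, and it holds for every $n\ge1$, with or without atoms in $\mathcal D_0$. It also implies that lemma. Since $X_1$ is symmetric and independent of $S-X_1$,
$$\rho=\mathbb E\big[\operatorname{sgn}(X_1)\big(\operatorname{sgn}(S)-\operatorname{sgn}(S-X_1)\big)\big]\le2\Pr[\operatorname{sgn}(S)\ne\operatorname{sgn}(S-X_1)]\le2\Pr\big[|X_1|\ge|S-X_1|\big].$$
Both probabilities are therefore $\Omega(n^{-1/2})$ under finite variance alone.

Lemma 2 does need some assumption on the tails. Siegmund-Schultze and von Weizsäcker (2007, Proposition 1) exhibit a symmetric distribution for which the sign-change probability above is $(1+o(1))/(2n)$, so that $\rho=O(1/n)$. We leave open how many labels the best aggregation algorithm needs for such distributions.
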